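# Convex Subproblems versus Approximation Ratio in Black-Box Semi-Definite Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many methods for semi-definite rank minimization, including the proximal Alternating Direction Method (PADM) of Yuan and Ghanem, consult the loss function only by solving convex subproblems. We study how many subproblems any such method needs to guarantee a given approximation ratio. The problem has $m$ linear measurements, a rank penalty $\lambda$ and the domain $0\preceq\mathbf X\preceq\mathbf I$. The loss is convex, nonnegative and 1-Lipschitz in the nuclear norm, and is otherwise unknown. Let $p\approx\sqrt{2m}$ be the Pataki bound. For $2\le\rho\le p/2$ and $\rho\lambda$ below a universal constant, we prove that

$$\exp\Big(\Theta\Big(\frac m\rho\log\frac1{\rho\lambda}\Big)\Big)$$

subproblems are necessary and sufficient for ratio $\rho$. The lower bound allows randomization and arbitrary convex subproblems. The upper bound is deterministic and independent of the matrix size, and it counts subproblems only. For $m\ge3$, ratio $p$ takes three subproblems, whereas every smaller ratio takes an unbounded number as $\lambda\to0$. Finally, for the rank-constrained problem with all entries measured, no rule for updating the complementarity variable of PADM beats blind random choice by more than a factor $O(n)$ in the worst case.

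**Keywords:** Semidefinite Rank Minimization, MPEC, Oracle Complexity, Approximation Ratio, Pataki Bound, Proximal ADM

## 1 Introduction

We study the rank regularized problem of Yuan and Ghanem (2016):

$$\min_{0\preceq\mathbf X\preceq\kappa\mathbf I}\ F(\mathbf X)\triangleq g(\mathcal A(\mathbf X)-\mathbf b)+\lambda\,\mathrm{rank}(\mathbf X).\tag{1}$$

Here $\mathbf X$ is a symmetric $n\times n$ matrix, $\mathcal A$ is a known linear map into $\mathbb R^m$, and $g$ is convex with an available proximal operator.

Yuan and Ghanem rewrite Eq (1) as a Mathematical Program with Equilibrium Constraints (MPEC), using a second matrix $\mathbf V$ and the constraint $\langle\mathbf V,\mathbf X\rangle=0$. Their PADM alternates between $\mathbf X$ and $\mathbf V$ and solves one convex subproblem involving $g$ per iteration. Their theorem gives convergence to a KKT point when the multipliers are bounded. It does not bound the value of $F$ at that point.

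We ask how far this guarantee can be improved by any method that treats $g$ in the same way. The answer is governed by

$$p\triangleq\Big\lfloor\tfrac12\big(\sqrt{8m+1}-1\big)\Big\rfloor,$$

the largest integer with $p(p+1)/2\le m$. Throughout, $\kappa=1$, $g\ge0$, and the loss is 1-Lipschitz in the nuclear norm. Classical rank reduction gives approximation ratio $p$ almost for free. At the other extreme, tabulating $g$ on a fine grid gives a constant ratio at a cost exponential in $m$. We describe the trade-off between these two extremes.

**Challenges and Contributions:** Three difficulties have to be overcome.

**(a)** A convex subproblem is much stronger than a gradient query, since it can search a whole face of the semi-definite cone at once. We build losses from the MPEC itself for which every subproblem, however chosen, tests only one matrix $\mathbf V$. Splitting the measurements into diagonal blocks of size about $2\rho$ makes each test succeed with probability $(O(\rho\lambda))^{\Omega(m/\rho)}$ (Theorem 1).

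**(b)** A matching algorithm must work for every $\mathcal A$ and every $n$, so it cannot enumerate subspaces. We show that the convex hull of only about $\rho/2$ well chosen low-rank matrices yields a cut that removes a $(\rho\lambda)^{O(m/\rho)}$ fraction of all candidates, for small $\rho\lambda$ (Theorem 2). The two bounds agree up to a constant factor in the exponent when $2\le\rho\le p/2$ and $\rho\lambda$ is below a universal constant (Theorem 3).

**(c)** Bounds of this form do not say whether a better $\mathbf V$-update could help. When all entries are measured, we determine the complexity of the rank-constrained problem up to a factor $O(n)$, and a random $\mathbf V$ attains it (Theorem 4).

**Organization and Notations:** Section 2 fixes the model and reviews earlier work. Section 3 gives the lower bound and the algorithm. Section 4 applies the results to PADM and to distance measurements, and Section 5 concludes. All proofs are in the supplementary material at the end.

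We write $\mathbb S^n$ for the symmetric matrices, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_2$ for the spectral norm. The orthogonal projector onto a subspace $U$ is $\mathbf P_U$. We set $\mathcal D=\{0\preceq\mathbf X\preceq\mathbf I\}$ and $\mathcal D_r=\{\mathbf X\in\mathcal D:\mathrm{rank}(\mathbf X)\le r\}$. The minimum in Eq (1) is $F^*$.

## 2 Preliminaries and Related Work

### 2.1 Preliminaries

Put $f(\mathbf X)\triangleq g(\mathcal A(\mathbf X)-\mathbf b)$. A convex function $g:\mathbb R^m\to[0,\infty)$ is *admissible* if

$$|f(\mathbf X)-f(\mathbf Y)|\le\|\mathbf X-\mathbf Y\|_*\quad\text{for all }\mathbf X,\mathbf Y\in\mathbb S^n.$$

For a general radius $\kappa$ and Lipschitz constant $\Lambda$, rescaling replaces $\lambda$ by $\lambda/(\kappa\Lambda)$.

A *solver* knows $\mathcal A$, $\mathbf b$ and all numerical parameters. It may use randomness and unlimited computation, but it learns about $g$ only through calls.

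**Definition 1 (call).** The solver submits a closed proper convex function $h$ on $\mathbb R^m$ with $h(\mathbf z)/\|\mathbf z\|\to\infty$ as $\|\mathbf z\|\to\infty$. It receives a minimizer $\mathbf z$ of $g+h$, the value $g(\mathbf z)$, and a multiplier $\mathbf s\in\partial g(\mathbf z)$ with $-\mathbf s\in\partial h(\mathbf z)$.

An answer always exists because $g$ is finite and nonnegative. The solver must cope with any valid answer. As usual, all decision and selection rules are assumed measurable.

The indicator of a point gives a value and a subgradient, and a quadratic gives the proximal operator. One call also minimizes $f+q$ over $\mathcal K$, for any finite convex $q$ and any nonempty compact convex $\mathcal K\subseteq\mathcal D$. For this, take

$$h(\mathbf z)=\min\{q(\mathbf X):\mathbf X\in\mathcal K,\ \mathcal A(\mathbf X)-\mathbf b=\mathbf z\}.$$

Thus one iteration of PADM costs one call.

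We consider two goals:

- A *$\rho$-approximation*, for $\rho\ge1$, is a matrix $\mathbf X\in\mathcal D$ with $F(\mathbf X)\le\rho F^*$.
- An *$(r,R,\epsilon)$-solution*, for $1\le r\le R$, is a matrix $\mathbf X\in\mathcal D_R$ with $f(\mathbf X)\le\min_{\mathcal D_r}f+\epsilon$.

Let $Q_{\rm app}(m,\rho,\lambda)$ and $Q_{\rm rank}(m,r,R,\epsilon)$ be the least numbers of calls that reach these goals with probability at least $2/3$ for every admissible $g$. Both are worst cases over $n$, $\mathcal A$ and $\mathbf b$.

The first lemma is the rank reduction of Barvinok (1995) and Pataki (1998), in the form needed for $\mathcal D$.

**Lemma 1.** *From any $\mathbf X\in\mathcal D$ one can compute, without calls, a matrix $\mathbf X'\in\mathcal D$ with $\mathcal A(\mathbf X')=\mathcal A(\mathbf X)$ and $\mathrm{rank}(\mathbf X')\le\mathrm{tr}(\mathbf X)+p$. If $\mathrm{tr}(\mathbf X)\le1$, then $\mathrm{rank}(\mathbf X')\le p$.*

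*Proof.* See Appendix A. □

For a fixed projector $\mathbf P$ of rank $c$ and a uniformly random $r$-dimensional subspace $U\subseteq\mathbb R^n$, define

$$\varphi_{n,r,c}(\epsilon)\triangleq\Pr\big[\langle\mathbf P,\mathbf P_U\rangle\le\epsilon\big].$$

The next estimate is a standard Chernoff bound. For $r=1$, compare Dasgupta and Gupta (2003).

**Lemma 2.** *For $1\le r,c\le n$ and $\epsilon>0$, we have $\varphi_{n,r,c}(\epsilon)\le\big(en\epsilon/(rc)\big)^{rc/2}$.*

*Proof.* See Appendix A. □

### 2.2 Related Work

Table 1 lists the closest results.

Table 1: Guarantees and limits for low-rank optimization.

| Approach | Result |
|---|---|
| **(a)** rank reduction (Barvinok 1995; Pataki 1998) | rank at most $r+p$ after one convex problem |
| **(b)** greedy methods (Shalev-Shwartz, Gonen, and Shamir 2011; Axiotis and Sviridenko 2021) | rank $O(rK^2)$ for restricted condition number $K$ |
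| **(c)** computational hardness (Natarajan 1995; Foster, Karloff, and Thaler 2015) | conditional hardness of sparse regression |
| **(d)** mixed-integer oracle complexity (Basu and Oertel 2017; Basu et al. 2023) | exponential in the number of integer variables |
| **(e)** PADM (Yuan and Ghanem 2016) | KKT point if the multipliers are bounded |
| **(f)** this paper | $\ln Q_{\rm app}=\Theta\big(\frac m\rho\ln\frac1{\rho\lambda}\big)$ for $2\le\rho\le\frac p2$ and small $\rho\lambda$ |

**(a)** Rank reduction preserves the measurements exactly but cannot in general go below $p$. So, Ye, and Zhang (2008) reach lower ranks by accepting a distortion of the measurements. **(b)** The cited rank bound needs smoothness and restricted strong convexity, which Eq (1) does not assume. **(c)** Hardness results concern explicit losses and rest on complexity assumptions. Our bounds are unconditional but concern hidden losses. **(d)** This is the closest model in spirit, since it combines a black-box convex function with a known nonconvex constraint. For purely convex problems, see Nemirovski and Yudin (1983), Guzmán and Nemirovski (2015), and Garber (2026), who studies rank-restricted proximal oracles. We know of no earlier trade-off between the number of subproblems, the number of measurements and the approximation ratio for Eq (1).

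Our proofs use several existing ideas. Hiding a random optimum behind a reference instance is standard (Nemirovski and Yudin 1983; Brieden et al. 2001). Removing a fixed fraction of the candidates in each round is the centerpoint method (Basu and Oertel 2017). Our choice of a small tuple adapts the sampling arguments of Haussler and Welzl (1987) and Clarkson (1995) to samples much smaller than the dimension.

## 3 Proposed Lower Bound and Algorithm

Section 3.1 constructs the hard losses. Section 3.2 gives the matching algorithm and the main theorem, and Section 3.3 discusses their scope.

### 3.1 Hard Losses from the MPEC Reformulation

Fix integers $1\le r\le R<\ell$ and $J\ge1$ with $J\ell(\ell+1)/2\le m$. Set

$$n=J\ell,\qquad c=J(\ell-R).$$

The *block map* $\mathcal A$ lists the entries on and above the diagonal in the $J$ diagonal $\ell\times\ell$ blocks of $\mathbf X$. Any remaining measurements are zero, and $\mathbf b=\mathbf 0$. Define

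$$\mathcal V=\{\mathbf V=\mathrm{diag}(\mathbf V_1,\dots,\mathbf V_J):\ 0\preceq\mathbf V_j\preceq\mathbf I,\ \mathrm{tr}(\mathbf V_j)=\ell-R\}.$$

If $\mathbf X\in\mathcal D_R$, then each diagonal block of $\mathbf X$ has a kernel of dimension at least $\ell-R$. Hence

$$\mathbf X\in\mathcal D_R\quad\Longrightarrow\quad\langle\mathbf V,\mathbf X\rangle=0\ \text{ for some }\mathbf V\in\mathcal V.\tag{2}$$

This is the complementarity constraint of Yuan and Ghanem, applied in every block. Each block costs $\ell(\ell+1)/2$ measurements and adds $\ell-R$ to the trace of $\mathbf V$. The choice $\ell=2R$ therefore gives trace of order $m/R$.

Our losses *reward* violations of complementarity. For $\tau>0$ and an $r$-dimensional subspace $U\subseteq\mathbb R^n$, define the compact convex sets

$$\Omega_0=\{(\theta,\theta\mathbf V):0\le\theta\le1,\ \mathbf V\in\mathcal V\},\qquad
\Omega_U=\{(\theta,\mathbf W)\in\Omega_0:\langle\mathbf W,\mathbf P_U\rangle\ge\theta\tau\},$$

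and the functions

$$f_0(\mathbf X)=\max_{(\theta,\mathbf W)\in\Omega_0}\big(\theta\tau-\langle\mathbf W,\mathbf X\rangle\big),\qquad
f_U(\mathbf X)=\max_{(\theta,\mathbf W)\in\Omega_U}\big(\theta\tau-\langle\mathbf W,\mathbf X\rangle\big).\tag{3}$$

By Eq (2), $f_0$ equals $\tau$ on all of $\mathcal D_R$. The function $f_U$ drops exactly those affine pieces that are positive at $\mathbf P_U$.

**Lemma 3.** *The following hold.*

1. *There are admissible semi-algebraic losses $g_0,g_U$ with $f_0=g_0\circ\mathcal A$ and $f_U=g_U\circ\mathcal A$. Their proximal operators reduce to semi-definite programs of size polynomial in $m$. Moreover, $f_U(\mathbf P_U)=0$.*
2. *To every valid answer to a call on $g_0$ one can associate a matrix $\mathbf V\in\mathcal V$ with the following property. The same answer is valid for $g_U$ whenever $\langle\mathbf V,\mathbf P_U\rangle\ge\tau$.*
3. *For fixed $\mathbf V\in\mathcal V$ and uniformly random $U$,*
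$$\Pr[\langle\mathbf V,\mathbf P_U\rangle<\tau]\le\min\{n\,\varphi_{n,r,c}(\tau),\ 2\,\varphi_{n,r,c}(2\tau)\}.$$

*Proof.* See Appendix B. □

**Theorem 1. *Lower bound.*** *For the block map above, suppose that a solver makes at most $T$ calls and finds an $(r,R,\epsilon)$-solution with probability at least $2/3$ for every admissible loss. Then*

$$T+1\ \ge\ \frac{2}{3\min\{n\,\varphi_{n,r,c}(\epsilon),\ 2\,\varphi_{n,r,c}(2\epsilon)\}}\ \ge\ \frac13\Big(\frac{rc}{2en\epsilon}\Big)^{rc/2}.\tag{4}$$

*The same bound holds for a solver that finds a $\rho$-approximation, with $r=1$, $R=\lfloor\rho\rfloor$ and $\epsilon=\rho\lambda$.*

*Proof.* See Appendix B. □

### 3.2 A Sampling and Cutting Framework

Now let $n$, $\mathcal A$ and $\mathbf b$ be arbitrary. Define

$$\mathcal B=\{\mathbf B\in\mathrm{range}(\mathcal A^*):\|\mathbf B\|_2\le1\},\qquad|\mathbf X|_{\mathcal A}=\max_{\mathbf B\in\mathcal B}\langle\mathbf B,\mathbf X\rangle.$$

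Every subgradient of $f$ lies in $\mathcal B$, so $f$ is 1-Lipschitz in the seminorm $|\cdot|_{\mathcal A}$. Both $\mathcal B$ and this seminorm live in dimension at most $m$. This is why the bounds below do not depend on $n$.

---

**Algorithm 1 A Sampling and Cutting Method for Finding an $(r,R,\epsilon)$-Solution**

(S.0) Set $t=\lfloor R/r\rfloor$, $N=(1+8r/\epsilon)^m$ and $\delta=(2N)^{-1/t}$. Choose an $\frac\epsilon2$-net $\mathcal S\subseteq\mathcal D_r$ of $\mathcal D_r$ in $|\cdot|_{\mathcal A}$ and an $\frac{\epsilon}{4r}$-net $\mathcal N\subseteq\mathcal B$ of $\mathcal B$ in $\|\cdot\|_2$. Each net has at most $N$ elements.

(S.1) Choose $\mathbf Z_1,\dots,\mathbf Z_t\in\mathcal S$, with repetition allowed, such that every $\mathbf B'\in\mathcal N$ has an index $i$ with

$$\#\{\mathbf Z\in\mathcal S:\langle\mathbf B',\mathbf Z-\mathbf Z_i\rangle\ge0\}>\delta|\mathcal S|.\tag{5}$$

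(S.2) With one call, minimize $f$ over $\mathrm{conv}\{\mathbf Z_1,\dots,\mathbf Z_t\}$. Let $\mathbf Y$ be the minimizer and put $\mathbf B=\mathcal A^*(\mathbf s)$, where $\mathbf s$ is the multiplier.

(S.3) Delete from $\mathcal S$ every $\mathbf Z$ with $\langle\mathbf B,\mathbf Z-\mathbf Y\rangle\ge-\epsilon/2$.

(S.4) If $\mathcal S\ne\emptyset$, return to (S.1). Otherwise output the recorded $\mathbf Y$ with the smallest value of $f$.

---

Three properties drive the method.

**(a) Low rank.** Every point searched in (S.2) has rank at most $tr\le R$. No rounding is needed.

**(b) Safe cuts.** A deleted candidate improves on $\mathbf Y$ by at most $\epsilon/2$.

**(c) Deep cuts.** The halfspace deleted in (S.3) contains all $t$ chosen points. A fixed halfspace of relative mass $\delta$ contains $t$ random candidates with probability $\delta^t$, and only $N$ directions matter. Hence some tuple avoids all light halfspaces. This is how the rank budget divides the exponent $m$.

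Write $H(x,t)\triangleq\big\lceil 2m\,(1+x)^{m/t}\ln(1+x)\big\rceil$.

**Theorem 2. *Upper bound.*** *For every admissible loss, Algorithm 1 is well defined and returns an $(r,R,\epsilon)$-solution after at most $H(8r/\epsilon,\lfloor R/r\rfloor)$ calls. For $\rho\ge2$, a $\rho$-approximation can be found deterministically with at most $2+p\,H\big(16/(\rho\lambda),\lfloor\rho/2\rfloor\big)$ calls.*

*Proof.* See Appendix C. □

Combining the two theorems gives the main result.

**Theorem 3. *The trade-off.*** *There is a universal constant $\gamma>0$ such that the following hold for all $m\ge3$. The constants in $\Theta$ are universal.*

1. *If $1\le r\le R\le p/2$ and $0<\epsilon\le\gamma r$, then*
$$\ln Q_{\rm rank}(m,r,R,\epsilon)=\Theta\Big(\frac{mr}{R}\ln\frac r\epsilon\Big).$$
2. *If $2\le\rho\le p/2$ and $\rho\lambda\le\gamma$, then*
$$\ln Q_{\rm app}(m,\rho,\lambda)=\Theta\Big(\frac m\rho\ln\frac1{\rho\lambda}\Big).$$
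3. *If $\rho\ge p$, then $Q_{\rm app}\le3$. If $\rho\lambda\ge1$, then $Q_{\rm app}=0$.*
4. *If $1\le\rho<p$ and $c=p-\lfloor\rho\rfloor$, then*
$$Q_{\rm app}(m,\rho,\lambda)+1\ge\frac13\Big(\frac{c}{2ep\rho\lambda}\Big)^{c/2}.$$

*Proof.* See Appendix D. □

### 3.3 Discussions

Theorem 3 has two direct consequences.

**(i)** The Pataki bound is the exact threshold for a number of calls independent of $\lambda$. Ratio $p$ takes three calls. Any smaller ratio takes $\Omega(\lambda^{-1/2})$ calls as $\lambda\to0$ with $m$ fixed.

**(ii)** For $\lambda\le1$, three calls give ratio $\min\{p,1/\lambda\}$. Any ratio $2\le\rho\le\min\{p/2,\gamma/\lambda\}$ takes $2^{\Omega(\sqrt m)}$ calls. So polynomially many subproblems improve on three by at most a constant factor in the worst-case ratio.

The results also have limits.

**(i)** We do not determine the constant in the exponent. When $R/r$ is large and $R\ll\sqrt m$, our lower and upper exponents of $1/\epsilon$ are about $mr/(4R)$ and $mr/R$.

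**(ii)** For $p/2<\rho<p$ and $\rho\ge2$, the exponent of $1/\lambda$ lies between $(p-\lfloor\rho\rfloor)/2$ and $O(p)$. These match in order when $\rho/p$ is bounded away from 1, but not when $\rho=p-o(p)$.

**(iii)** Algorithm 1 may need exponential work between calls.

**(iv)** The lower bound concerns methods that work for all admissible losses. It does not restrict a method designed for one known loss, such as a fixed norm.

## 4 Consequences for PADM and Localization

### 4.1 Choosing the Complementarity Variable

The $\mathbf X$-step of PADM minimizes $f(\mathbf X)+\pi\langle\mathbf V,\mathbf X\rangle$ plus two quadratic terms, and its $\mathbf V$-step adapts $\mathbf V$ to the iterates. Consider instead the following *blind method*:

1. Draw independent uniform projectors $\mathbf V$ of rank $n-R$.
2. For each one, minimize $f(\mathbf X)+\langle\mathbf V,\mathbf X\rangle$ over $\mathcal D$.
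3. Take the minimizer with the smallest optimal value and keep its $R$ largest eigenvalues.

**Theorem 4. *Blind choice is nearly optimal.*** *Let $1\le r\le R<n$, $\epsilon>0$ and $\varphi=\varphi_{n,r,n-R}(\epsilon)$. For every $\mathcal A$ and every admissible loss, the blind method with $\lceil2/\varphi\rceil$ calls finds an $(r,R,\epsilon)$-solution with probability at least $2/3$. If $\mathcal A$ lists all entries of $\mathbf X$ on and above the diagonal, every solver with this guarantee needs at least $2/(3n\varphi)-1$ calls.*

*Proof.* See Appendix E. □

These bounds hold at every accuracy. An advantage of more than a factor $O(n)$ for an adaptive $\mathbf V$-step must therefore come from additional structure in $\mathcal A$ or $g$.

### 4.2 The Limit of PADM

Theorem 1 applies to any finite number of PADM iterations. One of the losses in Eq (3) also controls the limit.

**Proposition 1.** *Let $m\ge3$. There is an admissible semi-algebraic instance with $n=p$ on which the following holds for all $\lambda>0$ and all positive penalty and proximal parameters. Starting from $\mathbf X^0=\mathbf 0$, $\mathbf V^0=\mathbf I$ and $\pi^0=0$, every iterate and every limit point $\mathbf X$ of PADM satisfies*

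$$F(\mathbf X)\ge\min\{p,\,1/(2\lambda)\}\,F^*.$$

*Proof.* See Appendix E. □

For $\lambda\le1/(2p)$, the worst-case ratio of PADM is thus no better than that of the three-call method, however long PADM runs.

### 4.3 Distance Measurements

The block map arises in a simple sensor network. Put one anchor at the origin and split $n$ sensors into $J$ clusters of size $\ell$. Measure the squared distance from each sensor to the anchor and between each pair in the same cluster.

In terms of the Gram matrix $\mathbf X$, these measurements are $X_{ii}$ and $X_{ii}+X_{jj}-2X_{ij}$. They differ from the block entries by an invertible linear map. Definition 1 is invariant under such maps, so Theorem 1 applies.

For example, take $r=2$, $R\ge2$, $\ell=2R$ and $m=JR(2R+1)$. The hidden convex loss of the squared distances then vanishes at a planar placement. Yet finding a placement in $\mathbb R^R$ with Gram matrix in $\mathcal D$ and loss at most $\epsilon$ takes at least

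$$\tfrac13(2e\epsilon)^{-m/(2R+1)}-1$$

calls in the worst case.

## 5 Conclusions

For black-box Lipschitz convex losses, we determined the order of the logarithm of the number of subproblems needed to approximate Eq (1). The result covers all ratios from 2 to half the Pataki bound, provided $\rho\lambda$ is below a universal constant. The complementarity constraint behind PADM supplies the hard instances, and a cutting method over small convex hulls matches them. The constant in the exponent and its order just below the Pataki bound remain open.

## References

Axiotis, K., and Sviridenko, M. 2021. Local search algorithms for rank-constrained convex optimization. In *ICLR*. arXiv:2101.06262.

Barvinok, A. 1995. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry* 13:189–202.

Basu, A., and Oertel, T. 2017. Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization* 27(2):866–889.

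Basu, A.; Jiang, H.; Kerger, P.; and Molinaro, M. 2023. Information complexity of mixed-integer convex optimization. arXiv:2308.11153.

Brieden, A.; Gritzmann, P.; Kannan, R.; Klee, V.; Lovász, L.; and Simonovits, M. 2001. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48:63–105.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2):488–499.

Dasgupta, S., and Gupta, A. 2003. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22(1):60–65.

Fan, K. 1949. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences* 35(11):652–655.

Foster, D.; Karloff, H.; and Thaler, J. 2015. Variable selection is hard. In *COLT*.

Garber, D. 2026. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.

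Guzmán, C., and Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31(1):1–14.

Haussler, D., and Welzl, E. 1987. ε-nets and simplex range queries. *Discrete & Computational Geometry* 2:127–151.

Natarajan, B. K. 1995. Sparse approximate solutions to linear systems. *SIAM Journal on Computing* 24(2):227–234.

Nemirovski, A., and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pataki, G. 1998. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research* 23(2):339–358.

Shalev-Shwartz, S.; Gonen, A.; and Shamir, O. 2011. Large-scale convex minimization with a low-rank constraint. In *ICML*.

So, A. M.-C.; Ye, Y.; and Zhang, J. 2008. A unified theorem on SDP rank reduction. *Mathematics of Operations Research* 33(4):910–920.

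Yuan, G., and Ghanem, B. 2016. A proximal alternating direction method for semi-definite rank minimization. In *AAAI*.

## Supplementary Material

### A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The set $\{\mathbf Y\in\mathcal D:\mathcal A(\mathbf Y)=\mathcal A(\mathbf X)\}$ is compact and convex. Let $\mathbf X'$ be an extreme point of it with the least trace, so that $\mathrm{tr}(\mathbf X')\le\mathrm{tr}(\mathbf X)$.

Let $E$ be the span of the eigenvectors of $\mathbf X'$ with eigenvalues in $(0,1)$. If $\dim E>p$, then the symmetric matrices supported on $E$ form a space of dimension greater than $m$. Some nonzero $\mathbf M$ in this space has $\mathcal A(\mathbf M)=\mathbf 0$. Then $\mathbf X'\pm\eta\mathbf M$ both lie in the set for small $\eta>0$, which contradicts extremality. Hence $\dim E\le p$.

At most $\mathrm{tr}(\mathbf X')$ eigenvalues equal 1, which gives the first bound. If $\mathrm{tr}(\mathbf X')\le1$, then either no eigenvalue equals 1 or $\mathbf X'$ has rank one. This gives the second bound. □

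**Proof of Lemma 2.** Let $\mathbf G$ be an $n\times r$ standard Gaussian matrix. Write $\mathbf G=\mathbf O\mathbf S^{1/2}$ with $\mathbf S=\mathbf G^T\mathbf G$. By invariance under left rotations, $\mathbf O$ is a uniform orthonormal frame independent of $\mathbf S$. Also $\mathbb E\,\mathbf S=n\mathbf I$.

Put $\xi=\langle\mathbf P,\mathbf O\mathbf O^T\rangle$ and $\chi=\|\mathbf P\mathbf G\|_F^2=\mathrm{tr}(\mathbf O^T\mathbf P\mathbf O\,\mathbf S)$. Then $\chi$ is chi-squared with $rc$ degrees of freedom, and $\mathbb E[\chi\mid\mathbf O]=n\xi$. For $\beta>0$, the inequalities of Markov and Jensen give

$$\Pr[\xi\le\epsilon]\le e^{\beta n\epsilon}\,\mathbb E\,e^{-\beta n\xi}\le e^{\beta n\epsilon}\,\mathbb E\,e^{-\beta\chi}=e^{\beta n\epsilon}(1+2\beta)^{-rc/2}.$$

Take $\beta=rc/(2n\epsilon)$ and use $1+2\beta\ge2\beta$. □

### B Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** *Part 1.* For block diagonal $\mathbf W$, let $\mathbf y(\mathbf W)\in\mathbb R^m$ be the vector that vanishes in the unused coordinates and satisfies $\langle\mathbf y(\mathbf W),\mathcal A(\mathbf X)\rangle=\langle\mathbf W,\mathbf X\rangle$ for all $\mathbf X$. It depends linearly on $\mathbf W$. Define

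$$g_U(\mathbf z)=\max_{(\theta,\mathbf W)\in\Omega_U}\big(\theta\tau-\langle\mathbf y(\mathbf W),\mathbf z\rangle\big),$$

and define $g_0$ in the same way with $\Omega_0$.

Both functions are finite, convex and semi-algebraic. They are nonnegative because $(0,\mathbf 0)\in\Omega_U\subseteq\Omega_0$. Every $\mathbf W$ has $\|\mathbf W\|_2\le1$, so both are admissible. Every affine piece of $f_U$ is nonpositive at $\mathbf P_U$, so $f_U(\mathbf P_U)=0$.

By minimax duality, the proximal point of $g_U$ at $\mathbf w$ is $\mathbf w+\mathbf y(\mathbf W^*)$, where $(\theta^*,\mathbf W^*)$ maximizes

$$\theta\tau-\langle\mathbf y(\mathbf W),\mathbf w\rangle-\tfrac12\|\mathbf y(\mathbf W)\|^2$$

over $\Omega_U$. This set consists of the pairs with $\mathbf W$ block diagonal and

$$0\preceq\mathbf W\preceq\theta\mathbf I,\quad\theta\le1,\quad\mathrm{tr}(\mathbf W_j)=\theta(\ell-R),\quad\langle\mathbf W,\mathbf P_U\rangle\ge\theta\tau.$$

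Since $n\le m$, the program has polynomial size. For $g_0$, omit the last constraint.

*Part 2.* Let $(\mathbf z,g_0(\mathbf z),\mathbf s)$ answer the call $h$. The set $\Omega_0$ is compact and convex, and the expression being maximized is linear in $(\theta,\mathbf W)$. Hence $\mathbf s\in\partial g_0(\mathbf z)$ has the form $-\mathbf y(\theta\mathbf V)$ for a maximizer $(\theta,\theta\mathbf V)$ at $\mathbf z$, with $\mathbf V\in\mathcal V$.

Suppose that $\langle\mathbf V,\mathbf P_U\rangle\ge\tau$. Then $(\theta,\theta\mathbf V)\in\Omega_U$, so

$$g_U(\mathbf z)\ge\theta\tau+\langle\mathbf s,\mathbf z\rangle=g_0(\mathbf z)\ge g_U(\mathbf z).$$

Thus the two values agree and $\mathbf s\in\partial g_U(\mathbf z)$. Since $-\mathbf s\in\partial h(\mathbf z)$, the point $\mathbf z$ minimizes $g_U+h$.

*Part 3.* The eigenvalue vector of $\mathbf V$ lies in $\{\mathbf v\in[0,1]^n:\sum_iv_i=c\}$. This polytope has dimension $n-1$, and its vertices are 0/1 vectors. By Carathéodory's theorem, $\mathbf V=\sum_{i=1}^nw_i\mathbf P_i$ is a convex combination of projectors of rank $c$.

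Put $\xi_i=\langle\mathbf P_i,\mathbf P_U\rangle\ge0$ and suppose that $\sum_iw_i\xi_i<\tau$. Then some $\xi_i<\tau$, and a union bound gives $n\varphi_{n,r,c}(\tau)$. Also $\sum_iw_i\mathbf 1[\xi_i\le2\tau]>1/2$. This sum has mean $\varphi_{n,r,c}(2\tau)$, so Markov's inequality gives the second bound. □

**Proof of Theorem 1.** Fix $\tau>\epsilon$, and let $\psi(\tau)$ be the bound in Lemma 3(3). Fix a rule for answering calls on $g_0$. On $g_U$, give the same answer whenever its associated matrix satisfies $\langle\mathbf V,\mathbf P_U\rangle\ge\tau$, and give any valid answer otherwise. By Lemma 3(2), this rule is valid.

Fix the random choices of the solver and run it on $g_0$. This produces at most $T$ associated matrices and an output $\widehat{\mathbf X}$, none of which depends on $U$. If $\widehat{\mathbf X}\in\mathcal D_R$, use Eq (2) to add one more matrix $\widehat{\mathbf V}\in\mathcal V$ with $\langle\widehat{\mathbf V},\widehat{\mathbf X}\rangle=0$.

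Now draw $U$ uniformly. With probability at least $1-(T+1)\psi(\tau)$, all these matrices have inner product at least $\tau$ with $\mathbf P_U$. On this event, induction on the calls shows that the run on $g_U$ is identical to the run on $g_0$. In particular, it outputs $\widehat{\mathbf X}$.

This output is not an $(r,R,\epsilon)$-solution. Either $\widehat{\mathbf X}\notin\mathcal D_R$, or $(1,\widehat{\mathbf V})\in\Omega_U$ and

$$f_U(\widehat{\mathbf X})\ge\tau>\epsilon=\min_{\mathcal D_r}f_U+\epsilon.$$

Averaging over the random choices of the solver gives $2/3\le(T+1)\psi(\tau)$. Distribution functions are right-continuous, so letting $\tau\downarrow\epsilon$ proves the first inequality in Eq (4). Lemma 2 gives the second.

For the last claim, take $r=1$. The instance $g_U$ has $F^*\le F(\mathbf P_U)=\lambda$. Any $\rho$-approximation therefore has rank at most $\lfloor\rho\rfloor$ and loss at most $\rho\lambda$. It is thus a $(1,\lfloor\rho\rfloor,\rho\lambda)$-solution, and the same argument applies. □

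### C Proof of Theorem 2

*The nets exist.* In a normed space of dimension at most $m$, consider a subset of a ball of radius $a$ whose pairwise distances exceed $\eta$. By comparing volumes, it has at most $(1+2a/\eta)^m$ points. A maximal such subset of a given set is an $\eta$-net of that set.

We apply this to $\mathcal B$ with $a=1$. We also apply it to $\mathcal D_r$ with $a=r$, working modulo the kernel of $\mathcal A$ and using $|\mathbf X|_{\mathcal A}\le\|\mathbf X\|_*\le r$. Both nets have at most $N$ points.

*Step (S.1) is possible.* For $\mathbf B'\in\mathcal N$, call $\mathbf Z_0\in\mathcal S$ *light* if

$$\#\{\mathbf Z\in\mathcal S:\langle\mathbf B',\mathbf Z-\mathbf Z_0\rangle\ge0\}\le\delta|\mathcal S|.$$

If light points exist, take one that minimizes $\langle\mathbf B',\cdot\rangle$. Its count includes every light point, so there are at most $\delta|\mathcal S|$ light points.

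Hence at most $N\delta^t|\mathcal S|^t=|\mathcal S|^t/2$ tuples consist entirely of light points for some $\mathbf B'\in\mathcal N$. Every other tuple satisfies Eq (5).

*Each round deletes more than $\delta|\mathcal S|$ points.* The multiplier in (S.2) gives $\mathbf B\in\partial f(\mathbf Y)\subseteq\mathcal B$ and $\langle\mathbf B,\mathbf Z_i-\mathbf Y\rangle\ge0$ for all $i$. Choose $\mathbf B'\in\mathcal N$ with $\|\mathbf B-\mathbf B'\|_2\le\epsilon/(4r)$, and take $i$ from Eq (5). Every $\mathbf Z$ counted there satisfies

$$\langle\mathbf B,\mathbf Z-\mathbf Y\rangle\ \ge\ \langle\mathbf B,\mathbf Z-\mathbf Z_i\rangle\ \ge\ -\|\mathbf B-\mathbf B'\|_2\,\|\mathbf Z-\mathbf Z_i\|_*\ \ge\ -\frac\epsilon2,$$

and is therefore deleted. After $k\ge1$ rounds, fewer than $e^{-\delta k}N$ points remain. So the number of calls is at most

$$\lceil\delta^{-1}\ln N\rceil\le H(8r/\epsilon,t).$$

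*The output is correct.* Every recorded $\mathbf Y$ lies in $\mathcal D_{tr}\subseteq\mathcal D_R$. Let $\mathbf X^*$ minimize $f$ over $\mathcal D_r$, and let $\mathbf Z$ be a point of the initial net with $|\mathbf Z-\mathbf X^*|_{\mathcal A}\le\epsilon/2$. In the round that deletes $\mathbf Z$,

$$f(\mathbf Y)\le f(\mathbf Z)-\langle\mathbf B,\mathbf Z-\mathbf Y\rangle\le f(\mathbf Z)+\frac\epsilon2\le f(\mathbf X^*)+\epsilon.$$

*The approximation ratio.* Let $\rho\ge2$ and $t=\lfloor\rho/2\rfloor$. Compute the following candidates and return the one with the smallest value of $F$:

- the zero matrix, whose value takes one call;
- a minimizer of $f+\lambda\,\mathrm{tr}$ over $\mathcal D$, reduced by Lemma 1 to a matrix $\mathbf X'$;
- for each $1\le r<p$, the output of Algorithm 1 with $R=tr$ and $\epsilon=\rho\lambda r/2$.

The number of calls is as stated. Let $\mathbf X^*$ be optimal for Eq (1), with rank $r$.

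If $r=0$, the first candidate is optimal.

If $1\le r<p$, the corresponding run has objective value at most

$$f(\mathbf X^*)+\rho\lambda r/2+\lambda tr\le f(\mathbf X^*)+\rho\lambda r\le\rho F^*.$$

For any $r$, Lemma 1 and $\mathrm{tr}(\mathbf X^*)\le r$ give

$$F(\mathbf X')\le f(\mathbf X^*)+\lambda\,\mathrm{tr}(\mathbf X^*)+\lambda p\le F^*+\lambda p.\tag{6}$$

If $r\ge p$, then $F^*\ge\lambda p$, so this is at most $2F^*\le\rho F^*$. □

### D Proof of Theorem 3

*Part 1.* Put $E=mr/R$ and $x=r/\epsilon$. Since $2R\le p$, we have $R(2R+1)\le m$. Apply Theorem 1 with $\ell=2R$ and

$$J=\Big\lfloor\frac m{R(2R+1)}\Big\rfloor\ge\frac m{6R^2}.$$

Here $n=2c$ and $rc/2=rJR/2\ge E/12$. For $x\ge4e$, Eq (4) gives

$$Q_{\rm rank}+1\ge\tfrac13\big(x/(4e)\big)^{E/12}.\tag{7}$$

We have $E\ge3$. Once $x$ exceeds a universal constant, Eq (7) implies $\ln Q_{\rm rank}\ge(E/48)\ln x$.

For the upper bound, $\lfloor R/r\rfloor\ge R/(2r)$, so Theorem 2 gives

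$$Q_{\rm rank}\le\big\lceil2m(1+8x)^{2E}\ln(1+8x)\big\rceil.$$

Since $E\ge2m/p\ge\sqrt{2m}\ge\ln(2m)$, the logarithm of this bound is $O(E\ln x)$.

*Part 2.* By the last claim of Theorem 1, Eq (7) holds for $Q_{\rm app}$ with $x=1/(\rho\lambda)$ and $E=m/\lfloor\rho\rfloor\ge m/\rho$. For the upper bound, use Theorem 2 with $\lfloor\rho/2\rfloor\ge\rho/4$. The polynomial factors are absorbed as in Part 1, because $m/\rho\ge\sqrt{2m}$.

*Part 3.* Since $m\ge3$, we have $p\ge2$. Use three candidates: the zero matrix, the matrix $\mathbf X'$ of Eq (6), and a minimizer of $f$ over $\{\mathbf X\in\mathcal D:\mathrm{tr}(\mathbf X)\le1\}$ reduced by Lemma 1. Let $\mathbf X^*$ be optimal, with rank $r$.

- If $r=0$, the first candidate is optimal.
- If $r=1$, the third has value at most $f(\mathbf X^*)+\lambda p\le pF^*$.
- If $r\ge2$, Eq (6) gives $F(\mathbf X')\le(1+p/2)F^*\le pF^*$.

If $\rho\lambda\ge1$, no call is needed, because

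$$F(\mathbf 0)\le f(\mathbf X^*)+\|\mathbf X^*\|_*\le f(\mathbf X^*)+\rho\lambda r\le\rho F^*.$$

*Part 4.* Apply the last claim of Theorem 1 with $J=1$ and $\ell=n=p$. □

### E Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** Let $\mathbf X^*$ minimize $f$ over $\mathcal D_r$, and let $U$ be an $r$-dimensional subspace containing its range. Then $\mathbf X^*\preceq\mathbf P_U$.

Consider one trial with projector $\mathbf V$ and minimizer $\mathbf Y$. Let $\mathbf Y_R\in\mathcal D_R$ be the truncation of $\mathbf Y$ to its $R$ largest eigenvalues. By Fan (1949), the sum of the $n-R$ smallest eigenvalues of $\mathbf Y$ is the minimum of $\langle\mathbf P,\mathbf Y\rangle$ over projectors $\mathbf P$ of rank $n-R$. Hence $\|\mathbf Y-\mathbf Y_R\|_*\le\langle\mathbf V,\mathbf Y\rangle$, and

$$f(\mathbf Y_R)\le f(\mathbf Y)+\langle\mathbf V,\mathbf Y\rangle\le f(\mathbf X^*)+\langle\mathbf V,\mathbf P_U\rangle.$$

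By rotation invariance, the last inner product is at most $\epsilon$ with probability $\varphi$. This probability is positive because $r\le R$. Among $\lceil2/\varphi\rceil$ trials, the event occurs at least once with probability at least $1-e^{-2}>2/3$.

The method selects the trial with the smallest middle expression, so its output is then an $(r,R,\epsilon)$-solution. The lower bound is Theorem 1 with $J=1$ and $\ell=n$. □

**Proof of Proposition 1.** Take $f_U$ with $J=1$, $\ell=n=p$, $r=R=1$, $\tau=(n-1)/n$ and any line $U$. Then $\tau\mathbf I\in\mathcal V$ and $\langle\tau\mathbf I,\mathbf P_U\rangle=\tau$, so $(1,\tau\mathbf I)\in\Omega_U$. Therefore

$$f_U(\mathbf X)\ge\underline f(\mathbf X)\triangleq\tau\max\{0,\,1-\mathrm{tr}(\mathbf X)\}.$$

Equality holds at multiples of the identity, because

$$f_U(x\mathbf I)\le f_0(x\mathbf I)=\max\{0,\,\tau-(n-1)x\}=\underline f(x\mathbf I).$$

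Suppose that $\mathbf X^k$ and $\mathbf V^k$ are multiples of $\mathbf I$, as they are for $k=0$. The $\mathbf X$-step minimizes over $\mathcal D$ the strongly convex function

$$f_U(\mathbf X)+\pi^k\langle\mathbf V^k,\mathbf X\rangle+\frac\alpha2\langle\mathbf V^k,\mathbf X\rangle^2+\frac\mu2\|\mathbf X-\mathbf X^k\|_F^2.$$

With $\underline f$ in place of $f_U$, this problem is invariant under orthogonal conjugation, so its unique minimizer is a multiple of $\mathbf I$. At that point $f_U=\underline f$, while $f_U\ge\underline f$ everywhere. Hence the same point is the unique minimizer for $f_U$.

The $\mathbf V$-step projects a linear combination of $\mathbf I$, $\mathbf V^k$ and $\mathbf X^{k+1}$ onto $\mathcal D$, so it also returns a multiple of $\mathbf I$. By induction, every iterate and every limit point has the form $x\mathbf I$.

If $x>0$, then $F(x\mathbf I)\ge\lambda p$. If $x=0$, then $F(\mathbf 0)=\tau\ge1/2$. Since $F^*\le F(\mathbf P_U)=\lambda$, the claim follows. □
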